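# Selecting Sets of Mixed Strategies with Bimatrix Games

Claude

*Autonomous unpublished manuscript*

A Universal Labelled Selector, Optimal Coefficients, Martingale Crossings, and the Sharp Logarithmic Cost of Direct Selection

**Abstract**

A selector is a bimatrix game with payoffs in $[0,1]$ whose approximate equilibria keep the row player near a prescribed target. Gondauri recently calibrated a selector for the uniform distribution on $q$ actions. We ask which *sets* of distributions can be targets, and at what cost in regret. Suppose that each row carries a label in $[q]$ and that labels may repeat. Then every nonempty finite union of polytopes $X$ in the simplex is exactly the set of equilibrium label distributions of a game satisfying

$$d_X(\bar P)\le r_R+2r_C$$

at every profile. Here $d_X(\bar P)$ is the total-variation distance from the label distribution to $X$, and $r_R,r_C$ are the two regrets. No other sets occur, and neither coefficient can be lowered uniformly in $q$. If $X$ also contains a point mass, a second game achieves $d_X(\bar P)\le\frac{3+\sqrt5}{2}\max\{r_R,r_C\}$, and this is the best constant valid for all such targets.

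For direct games, which have one row per label, no dimension-free bound holds for all targets. We bound the regret enforceable at distance $\delta$ from $X$, above and below, using the number of times a martingale can step from near $X$ to far from $X$. For fixed $\delta\in(0,1)$ and $q\to\infty$, the worst case over $X$ is $(2L(\delta)+o(1))/\ln q$, where $L$ is the optimal function in Pinsker's inequality. The number of columns is unrestricted throughout.

# 1 Introduction

A game used as a gadget must control its approximate equilibria as well as its exact ones. It is most reliable when distance from the intended behavior is bounded by a multiple of regret that does not grow with the number of actions. Gondauri [1, Theorem 6.2] proves such a bound for a game in which the column player tests a row strategy $p$ against the uniform distribution $u$ on $[q]$:

$$\mathrm{TV}(p,u)\le\Big(1-\frac1q\Big)r_R+2r_C\le\Big(3-\frac1q\Big)\max\{r_R,r_C\}. \tag{1}$$

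The coefficient $3-1/q$ is sharp for that game.

Our question is what remains of (1) when $u$ is replaced by a set $X$ and the game may be chosen freely. Every point of $X$ must extend to an exact equilibrium, and every strategy far from $X$ must incur substantial regret. The answer depends on whether an action may be duplicated. With duplicates, the coefficients $1$ and $2$ suffice for every set that can occur at all. Without them, some finite sets force a loss of order $\ln q$, whose leading constant we determine.

**Why sets?** A gadget often has to leave the player a choice. She may be allowed any pure action, or any distribution that encodes a valid object. Such targets are not convex, and linear tests alone cannot distinguish a set from its convex hull. The difficulty appears in [1, Proposition A.1], where a game that rewards valid actions also admits every uniform mixture of them as an equilibrium.

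**Contributions and scope.** The two central results are Theorems 4.1 and 6.3. In the table, $\varphi=(1+\sqrt5)/2$ and $\rho=\max\{r_R,r_C\}$.

| Result | Games | Target | Conclusion |
|---|---|---|---|
| Theorem 4.1 | labelled | finite union of polytopes | distance $\le r_R+2r_C$ |
| Theorem 4.2 | labelled | the same, containing a point mass | distance $\le\varphi^2\rho$ |
| Proposition 4.3 | all labelled games | two explicit targets | $1$, $2$, $\varphi^2$ are optimal as $q\to\infty$ |
| Theorem 5.2 | direct | any nonempty set | two-sided bound by martingale crossings |
| Theorem 6.3 | direct | worst set, fixed distance $\delta$ | enforceable regret $\sim 2L(\delta)/\ln q$ |

**The payoff scale matters.** Multiplying all payoffs by a large number would improve any of these bounds. Every statement therefore refers to payoffs in $[0,1]$.

Section 2 reviews earlier work, and Section 3 sets notation. Section 4 treats labelled games. Section 5 relates direct games to martingales, and Section 6 computes their worst case. Section 7 lists limitations and open problems.

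# 2 Related literature and the specific research gap

## 2.1 Selectors and stable games

Games that force near-uniform play go back to Althöfer [2]. They appear in lower bounds on support size [3] and in hardness reductions [4, 5]. The closest result is (1). Its neutral column and subset tests are the starting point of our constructions.

Awasthi et al. [6] and Balcan and Braverman [7] study games whose approximate equilibria lie near exact ones. They take this property as a hypothesis and derive equilibria of small support. We prescribe the equilibrium set and ask for the strongest such property compatible with it.

Our lower bound for $\varphi^2$ uses the familiar step of mixing a strategy with a best response [8, 9]. The reciprocal $(3-\sqrt5)/2$ also arises as an approximation guarantee in [9].

## 2.2 Universality of equilibrium sets

Datta [10] realizes real algebraic varieties, up to isomorphism, as sets of totally mixed equilibria. Levy [11] and Vigeral and Viossat [12] realize every nonempty compact semialgebraic set of mixed profiles as a projection of an equilibrium set, using additional players. We borrow from [12] the idea of answering a failed test by steering play toward one fixed point of the target.

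With two players, the equilibrium set is a finite union of polytopes [13], and Lehrer, Solan, and Viossat [14] characterize the possible sets of equilibrium payoffs. All these universality theorems concern exact equilibria.

## 2.3 Martingales and information inequalities

Neyman [15] shows that a $k$-step martingale of distributions on $q$ points has expected $\ell_1$ variation at most $\sqrt{2k\ln q}$. He also shows that this order is attained when $q\le 2^k$. We need the exact leading constant, and we need states at different times to be separated even when they lie on different sample paths.

Several tools are classical. Extremal martingales are used to build concave or convex functions in [16, 17]. The logarithmic score is due to Good [18], and the optimal Pinsker function is studied in [19, 20]. The martingale in Section 6 comes from a random code above channel capacity, as in the theory of channel resolvability [21].

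**Precise novelty statement.** We know of no earlier dimension-free error bound for an arbitrary prescribed equilibrium set. Nor have we found the optimal coefficients over all games, the crossing criterion, or the asymptotic formula for direct games. We claim no novelty for the tools credited above.

| Line of work | Prescribed target | Approximate equilibria | Constants |
|---|---|---|---|
| Gondauri [1] | uniform distribution | controlled | sharp for one game |
| Stable games [6, 7] | none | controlled by hypothesis | parameters |
| Universality [11, 12] | semialgebraic set, extra players | – | – |
| This paper | finite union of polytopes, two players | controlled | optimal over games, uniformly in $q$ |

# 3 Definitions and framework

All games $G=(A,B)$ are finite and have entries in $[0,1]$. Payoffs extend bilinearly to a mixed row strategy $P$ and a mixed column strategy $y$. The regrets are

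$$r_R(P,y)=\max_{P'}A(P',y)-A(P,y),\qquad r_C(P,y)=\max_jB(P,j)-B(P,y),$$

and $\rho=\max\{r_R,r_C\}$.

Let $\Delta_q$ be the simplex of distributions on $[q]$, with vertices $e_i$ and center $u$. For $p,x\in\Delta_q$,

$$\mathrm{TV}(p,x)=\sum_i(p_i-x_i)_+=1-\sum_i\min\{p_i,x_i\}=\max_{S\subseteq[q]}\{p(S)-x(S)\}.$$

For nonempty $X\subseteq\Delta_q$, put $d_X(p)=\inf_{x\in X}\mathrm{TV}(p,x)$.

A *labelled game* is a game together with a map from its rows to $[q]$. We write $\bar P\in\Delta_q$ for the distribution of the label under $P$. The game is *direct* if its row set is $[q]$ and each row is its own label. Define

$$E(G)=\{\bar P:\ \rho(P,y)=0\text{ for some }y\}.$$

The equilibrium set is a nonempty finite union of polytopes [13]. The same is therefore true of its linear image $E(G)$.

We use two elementary facts. First, let $X\subseteq\Delta_q$ be a nonempty polytope and let $h_X(f)=\max_{x\in X}x\cdot f$. For $v\in\mathbb R^q$, the minimax theorem gives

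$$\max_{f\in[0,1]^q}\{v\cdot f-h_X(f)\}=\min_{x\in X}\sum_i(v_i-x_i)_+. \tag{2}$$

When $v\in\Delta_q$, both sides equal $d_X(v)$.

Second, regret bounds can be checked one column at a time. Fix row strategies $P,P'$ and numbers $a,b\ge0$. Suppose that

$$a\,[A(P',j)-A(P,j)]+b\,r_C(P,j)\ge c\quad\text{for every pure column }j. \tag{3}$$

Averaging over $j\sim y$ then gives $a\,r_R(P,y)+b\,r_C(P,y)\ge c$ for every $y$.

# 4 Labelled selectors and their optimal coefficients

In Sections 4.1 and 4.2, $X=X_1\cup\dots\cup X_m$ is a union of nonempty polytopes in $\Delta_q$, and $h_k=h_{X_k}$. Row $(k,i)\in[m]\times[q]$ has label $i$. The rows with first coordinate $k$ form *block* $k$. For a row strategy $P$, let $P^k\in\mathbb R^q$ be its restriction to block $k$, and let $\mu_k$ be the mass of that block.

## 4.1 The universal selector

The row player announces a polytope by choosing a block. A neutral column pays the column player only when she matches that block. Splitting mass between blocks therefore makes testing more attractive than staying neutral.

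**Construction 1: Block-and-Test.** Let $\mathcal F$ be the polytope of tuples $(f,t)=(f^1,\dots,f^m,t_1,\dots,t_m)$ with

$$f^k\in[0,1]^q,\qquad t_k\ge h_k(f^k),\qquad \sum_kt_k\le1.$$

There are neutral columns $\perp_1,\dots,\perp_m$ and one test column for each vertex of $\mathcal F$. The payoffs are

$$\begin{aligned}
A((k,i),\perp_l)&=1, & 2B((k,i),\perp_l)&=\mathbf 1[k=l],\\
A((k,i),(f,t))&=\mathbf 1[k=1]\,(1-f^1_i), & 2B((k,i),(f,t))&=1+f^k_i-\textstyle\sum_lt_l.
\end{aligned}$$

Since every $t_l$ is nonnegative, $A$ and $B$ take values in $[0,1]$. The test payoffs are affine in $(f,t)$, so each point of $\mathcal F$ is realized by a mixed column strategy.

**Theorem 4.1** (Universal labelled selector)**.** *For every nonempty finite union of polytopes $X\subseteq\Delta_q$, Construction 1 has $E(G)=X$, and every profile satisfies*

$$d_X(\bar P)\le r_R(P,y)+2r_C(P,y)\le3\rho(P,y). \tag{4}$$

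*When $X$ is a single polytope, the game is direct.*

*Proof.* Let $x\in X_k$ be played on block $k$ against $\perp_k$. The row player earns $1$, and the column player earns $1/2$. Another neutral column earns $0$. A test earns at most $(1+x\cdot f^k-t_k)/2\le1/2$. Hence $X\subseteq E(G)$. The reverse inclusion will follow from (4).

Fix $P$ and put $d=d_X(\bar P)$. Let $s_k\ge0$ be the common value in (2) for $v=P^k$ and the polytope $X_k$. If $x\in X_k$ attains the minimum there, then

$$d\le1-\sum_i\min\{P^k_i,x_i\}=1-\mu_k+s_k. \tag{5}$$

Let $\hat f^k$ attain the maximum in (2), and set $\hat t_k=h_k(\hat f^k)$. Since $s_k\ge0$, we have $\hat t_k\le P^k\cdot\hat f^k\le\mu_k$. Thus $(\hat f,\hat t)\in\mathcal F$, and

$$2\max_jB(P,j)\ge1+\sum_ks_k. \tag{6}$$

Let $P'$ play a fixed $x^0\in X_1$ on block $1$. We verify (3) with $(a,b,c)=(1,2,d)$.

Against $\perp_k$, the deviation to $P'$ gains nothing. By (5) and (6), $2r_C(P,\perp_k)\ge1+s_k-\mu_k\ge d$.

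Against a test $j=(f,t)$, inequality (6) gives

$$2r_C(P,j)\ge\sum_k\big(s_k-P^k\cdot f^k+t_k\big)\ge s_1-P^1\cdot f^1+t_1,$$

because each summand is nonnegative. The deviation gains

$$A(P',j)-A(P,j)=(1-x^0\cdot f^1)-(\mu_1-P^1\cdot f^1)\ge1-t_1-\mu_1+P^1\cdot f^1.$$

The sum of the two bounds is $1-\mu_1+s_1$, which is at least $d$ by (5). □

## 4.2 Targets containing a point mass

Put $\beta=\varphi^{-2}=(3-\sqrt5)/2$. Then $(1-\beta)^2=\beta$ and $\beta<1/2$.

**Construction 2: Safe-Row Selector.** Suppose $e_{i_0}\in X$. Add to the $m$ blocks a row $*$ with label $i_0$. There are two kinds of column.

1. At the neutral column $\perp_k$, the row player earns $1$ on block $k$ and on $*$, and $0$ elsewhere. The column player earns $\beta$ on block $k$ and $0$ elsewhere.
2. There is one test column for each vertex $g$ of the polytope
$$\{(g^1,\dots,g^m)\in[0,1]^{mq}:\ h_k(g^k)\le\beta\text{ for all }k\}.$$
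At a test, the row player earns $1$ on $*$ and $0$ elsewhere. The column player earns $1$ on $*$ and $g^k_i$ on $(k,i)$.

Again, every point of the polytope is realized by a mixture of tests.

**Theorem 4.2** (Golden-ratio selector)**.** *If a finite union of polytopes $X\subseteq\Delta_q$ contains a point mass, Construction 2 has $E(G)=X$, and every profile satisfies*

$$d_X(\bar P)\le\varphi^2\rho(P,y). \tag{7}$$

*Proof.* Playing $x\in X_k$ on block $k$ against $\perp_k$ gives payoffs $1$ and $\beta$. No column earns more than $\beta$, so this is an equilibrium. It remains to prove (7).

Fix $P$ with $d=d_X(\bar P)>0$, and let $\mu_*$ be its mass on $*$. Since $e_{i_0}\in X$, we have $d\le1-\mu_*$. Hence

$$\theta:=\frac{\beta d}{1-\mu_*}\in(0,\beta].$$

We verify (3) with $P'=*$ and $(a,b,c)=(\theta,1-\theta,\beta d)$. This gives $\rho\ge\beta d$.

Against a test, the deviation to $*$ gains $1-\mu_*$, which already suffices.

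Now consider $\perp_k$. Write $\mu=\mu_k$ and $\nu=1-\mu_*-\mu$. The deviation gains $\nu$. Let $p=P^k/\mu$, taking any $p\in X_k$ if $\mu=0$, and put $s=d_{X_k}(p)$. Convexity of total variation gives

$$d\le\mu_*+\nu+\mu s. \tag{8}$$

By (2), some $f\in[0,1]^q$ has $p\cdot f-h_k(f)=s$. In particular, $0\le h_k(f)\le1-s$. Set

$$\gamma=\frac{\beta}{1-\beta s},\qquad g^k_i=\beta+\gamma\big(f_i-h_k(f)\big),\qquad g^l\equiv\beta\quad(l\ne k).$$

We have $\gamma\le\beta/(1-\beta)=1-\beta$ and $\gamma h_k(f)\le\beta$, so $g^k\in[0,1]^q$. Also $h_k(g^k)=\beta$. Thus $g$ is available to the column player, and

$$r_C(P,\perp_k)\ge\mu_*+\beta\nu+\frac{\mu\beta s}{1-\beta s}.$$

Since $\beta d=\theta(\mu+\nu)$, condition (3) asks that $(1-\theta)\,r_C(P,\perp_k)\ge\theta\mu$. It therefore follows from

$$\mu_*+\beta\nu\ge\frac{\mu(\theta-\beta s)}{(1-\theta)(1-\beta s)}. \tag{9}$$

If $\beta s\ge\theta$, then (9) is immediate. Otherwise the denominator is at least $(1-\theta)^2$. By (8), the numerator satisfies

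$$\mu(\theta-\beta s)=\beta d-\theta\nu-\beta\mu s\le\beta\mu_*+(\beta-\theta)\nu.$$

Finally,

$$\beta=(1-\beta)^2\le(1-\theta)^2,\qquad \beta-\theta\le\beta(1-2\theta)\le\beta(1-\theta)^2.$$

These inequalities prove (9). □

## 4.3 Optimality over all games

**Proposition 4.3** (Lower bounds on the coefficients)**.** *Let $q\ge3$, let $X=\{u\}$ or $X=\{u,e_q\}$, and let $G$ be any labelled game with $u\in E(G)$.*

*(a) If $d_X(\bar P)\le\kappa_Rr_R+\kappa_Cr_C$ at every profile, with $\kappa_R,\kappa_C\ge0$, then $\kappa_R\ge1-1/q$ and $\kappa_C\ge2(1-1/q)$.*

*(b) If $d_X(\bar P)\le\kappa\rho$ at every profile, then $\kappa\ge\varphi^2(1-1/q)$.*

*Proof.* Let $(P^*,y^*)$ be an equilibrium with label distribution $u$. Condition on whether the label is $1$, and write

$$P^*=\tfrac1qP'+\big(1-\tfrac1q\big)P''.$$

Then $d_X(\bar P')=1-1/q$ and $d_X(\bar P'')=1/q$. Both $P'$ and $P''$ are best responses to $y^*$.

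Put $b=B(P',y^*)$. For every column $j$,

$$\big(1-\tfrac1q\big)B(P'',j)\le B(P^*,j)\le B(P^*,y^*)=\tfrac bq+\big(1-\tfrac1q\big)B(P'',y^*).$$

Together with $B\le1$, this gives

$$r_C(P',y^*)\le1-b,\qquad r_C(P'',y^*)\le\frac b{q-1}. \tag{10}$$

Let $j'$ be a best response to $P'$.

For (a), the profile $(P',j')$ has $r_C=0$ and $r_R\le1$, so $\kappa_R\ge1-1/q$. By (10), both $\kappa_C(1-b)$ and $\kappa_Cb$ are at least $1-1/q$. Add these two inequalities.

For (b), play $P'$ against the mixture that puts weight $\tau=(1-b)/(2-b)$ on $j'$ and the rest on $y^*$. Row regret is convex in the column strategy, so it is at most $\tau$. Column regret is at most $(1-\tau)(1-b)=\tau$. Using also the profile $(P'',y^*)$, we obtain

$$1-\frac1q\le\kappa\min\Big\{b,\frac{1-b}{2-b}\Big\}\le\kappa\beta.$$

The last step holds because the increasing and decreasing terms meet at $b=\beta$. □

*Remark* 4.4 (Scope of the constants). Letting $q\to\infty$ shows that $1$ and $2$ in (4), and $\varphi^2$ in (7), are the best dimension-free coefficients. Over all finite unions of polytopes, the best coefficient of $\rho$ lies in $[\varphi^2,3]$. We do not determine it.

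# 5 Direct selectors and martingale crossings

Fix a nonempty set $X\subseteq\Delta_q$ and $\delta>0$, and let

$$Y=\{p\in\Delta_q:\ d_X(p)\ge\delta\}.$$

The *direct threshold* $\Gamma(X,\delta)$ is the supremum of those $\gamma\in[0,1]$ for which some direct game satisfies

$$X\subseteq E(G),\qquad \rho(p,y)\ge\gamma\quad\text{for all }p\in Y\text{ and all }y. \tag{11}$$

For a single polytope and $\delta\le1$, Theorem 4.1 gives $\Gamma(X,\delta)\ge\delta/3$.

All martingales below lie in $\Delta_q$ and have finitely many steps and values. For $X',Y'\subseteq\Delta_q$, define the *crossing number*

$$\mathrm{cr}(X',Y')=\sup\ \mathbb E\,\#\{t\ge1:\ p_{t-1}\in X',\ p_t\in Y'\},$$

where the supremum is over all such martingales.

## 5.1 From separating costs to a game

For a nonempty set $\mathcal S\subseteq\mathbb R^q$ of cost vectors, write $c_{\mathcal S}(p)=\inf_{a\in\mathcal S}p\cdot a$.

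**Lemma 5.1** (Cost separation)**.** *Let $\mathcal N,\mathcal T\subseteq[0,H]^q$ be nonempty and let $g>0$. Suppose that $c_{\mathcal N}\le c_{\mathcal T}$ on $X$ and $c_{\mathcal N}\ge c_{\mathcal T}+g$ on $Y$. Then*

$$\frac1{\Gamma(X,\delta)}\le\frac Hg+\frac3\delta.$$

*Proof.* We may assume that both sets are finite. To see this, replace each by a finite $\eta$-dense subset in the maximum norm, and add $\eta$ to every coordinate of each vector kept from $\mathcal T$. The hypotheses then hold with $H+\eta$ and $g-2\eta$, and we let $\eta\to0$ at the end.

Fix $x^0\in X$ and put $\kappa=g/\delta$. The columns are pairs $(a,S)$, where $a$ ranges over the disjoint union of $\mathcal N$ and $\mathcal T$, and $S\subseteq[q]$. Define

$$B(i,(a,S))=\frac{H-a_i+\kappa\big(1+\mathbf 1[i\in S]-x^0(S)\big)}{H+2\kappa},$$

$$A(i,(a,S))=\begin{cases}1,&a\in\mathcal N,\\ 1-\mathbf 1[i\in S],&a\in\mathcal T.\end{cases}$$

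The column player optimizes $a$ and $S$ separately. Each $x\in X$ therefore has a best response with $a\in\mathcal N$. The row player is indifferent against that column, so $X\subseteq E(G)$.

Let $p\in Y$ and $D=\mathrm{TV}(p,x^0)\ge\delta$. For a column $j=(a,S)$, put $\sigma=p(S)-x^0(S)\le D$. Then

$$(H+2\kappa)\,r_C(p,j)\ge g\,\mathbf 1[a\in\mathcal N]+\kappa(D-\sigma),$$

$$A(x^0,j)-A(p,j)=\sigma\,\mathbf 1[a\in\mathcal T].$$

For either kind of column, (3) holds with weights $\kappa$ and $H+2\kappa$ and right-hand side $g$. Hence $\rho(p,y)\ge g/(H+3\kappa)$ for every $y$. □

## 5.2 The crossing criterion

**Theorem 5.2** (Crossings control the direct threshold)**.** *Let $X\subseteq\Delta_q$ be nonempty and let $0<\varepsilon<\delta/2$. Put $X'=\{d_X\le\varepsilon\}$ and $Y'=\{d_X\ge\delta-\varepsilon\}$. Then*

$$\mathrm{cr}(X,Y)\ \le\ \frac1{\Gamma(X,\delta)}\ \le\ \Big(1+\frac1\varepsilon\Big)\big(\mathrm{cr}(X',Y')+1\big)+\frac3\delta. \tag{12}$$

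*Proof. Left inequality.* Let a game satisfy (11). The function $V(p)=\max_jB(p,j)$ is convex and takes values in $[0,1]$.

For each $x\in X$, choose an equilibrium $(x,y_x)$. If $\operatorname{supp}p\subseteq\operatorname{supp}x$, then $r_R(p,y_x)=0$. By (11), such a $p$ satisfies

$$V(p)\ge B(p,y_x)+\gamma\mathbf 1_Y(p).$$

A martingale step cannot enlarge the support, and $B(x,y_x)=V(x)$. Use the last display when $p_{t-1}\in X$, and Jensen's inequality otherwise. This gives

$$\mathbb EV(p_t)-\mathbb EV(p_{t-1})\ge\gamma\Pr(p_{t-1}\in X,\ p_t\in Y).$$

Summing over $t$ yields $\gamma\,\mathrm{cr}(X,Y)\le1$.

*Right inequality.* We may assume that $N=\mathrm{cr}(X',Y')$ is finite. Let $U(p)\in[0,N]$ be the same supremum restricted to martingales that start at $p$.

Below, $Z$ ranges over finitely valued random points of $\Delta_q$. A martingale may move from $\mathbb EZ$ to $Z$ and then continue almost optimally. Hence

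$$U(\mathbb EZ)\ge\mathbb EU(Z)+\mathbf 1_{X'}(\mathbb EZ)\Pr(Z\in Y'). \tag{13}$$

Put $\Lambda=(N+1)/\varepsilon$. For $F:\Delta_q\to[0,N+1]$, let

$$\mathcal S(F)=\{a\in\mathbb R^q:\ \max_ia_i-\min_ia_i\le\Lambda,\ \ z\cdot a\ge F(z)\text{ for all }z\in\Delta_q\}.$$

Write $a=b+t\mathbf 1$ with $b\in[0,\Lambda]^q$. For given $b$, the least admissible $t$ is $\sup_Z\{\mathbb EF(Z)-b\cdot\mathbb EZ\}$. The pairs $(\mathbb EZ,\mathbb EF(Z))$ form a bounded convex set, so the minimax theorem gives

$$\begin{aligned}
c_{\mathcal S(F)}(p)&=\min_{b\in[0,\Lambda]^q}\ \sup_Z\ \{\mathbb EF(Z)+b\cdot(p-\mathbb EZ)\}\\
&=\sup_Z\ \{\mathbb EF(Z)-\Lambda\,\mathrm{TV}(\mathbb EZ,p)\}.
\end{aligned} \tag{14}$$

The choice $Z\equiv p$ has nonnegative value. Any $Z$ with $\mathrm{TV}(\mathbb EZ,p)>\varepsilon$ has negative value. We may therefore restrict the last supremum to $\mathrm{TV}(\mathbb EZ,p)\le\varepsilon$.

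Take $\mathcal T=\mathcal S(U)$ and $\mathcal N=\mathcal S(U+\mathbf 1_{Y'})$. In both cases below, we compare $Z$ in (14) with the constant point $\mathbb EZ$.

- If $p\in X$, then $\mathbb EZ\in X'$. By (13), $\mathbb E(U+\mathbf 1_{Y'})(Z)\le U(\mathbb EZ)$. Thus $c_{\mathcal N}(p)\le c_{\mathcal T}(p)$.
- If $p\in Y$, then $\mathbb EZ\in Y'$. By (13), $\mathbb EU(Z)\le(U+\mathbf 1_{Y'})(\mathbb EZ)-1$. Thus $c_{\mathcal T}(p)\le c_{\mathcal N}(p)-1$.

Both sets consist of nonnegative vectors and contain $(N+1)\mathbf 1$. Discarding the vectors with $\min_ia_i>N+1$ changes neither cost function. The remaining vectors lie in $[0,N+1+\Lambda]^q$. Apply Lemma 5.1 with $g=1$ and $H=N+1+\Lambda$. □

The two sides of (12) use slightly different sets. The difference disappears when all neighborhoods $X^a=\{d_X\le a\}$ are considered together.

**Corollary 5.3** (Dimension-free direct selection)**.** *For a family $\mathcal X$ of nonempty targets in simplices of arbitrary dimensions, the following are equivalent:*

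*(i) $\inf_{X\in\mathcal X}\Gamma(X^a,\delta)>0$ for all $a\ge0$ and $\delta>0$;*

*(ii) $\sup_{X\in\mathcal X}\mathrm{cr}(\{d_X\le a\},\{d_X\ge b\})<\infty$ for all $b>a\ge0$.*

*Proof.* Total variation comes from a norm and the simplex is convex, so $d_{X^a}=(d_X-a)_+$. Apply Theorem 5.2 to $X^a$ with $\varepsilon=\delta/3$. □

**Example 5.4** (Two nonconvex targets)**.** Let $X=\{e_1,\dots,e_q\}$ and $\delta\le1$. Take $\mathcal N=\{\mathbf 1-e_i:i\in[q]\}$ and $\mathcal T=\{0\}$. Then $c_{\mathcal N}=d_X$, and Lemma 5.1 gives $\Gamma(X,\delta)\ge\delta/4$. A direct game can therefore force nearly pure play while leaving the choice of action free.

Now let $q=4^k$, and let $X$ consist of the uniform distributions on sets whose size is a power of $4$. Start at $u$ and repeatedly keep a random half of the support. This martingale is attributed to Weiss in [15]. Its even states lie in $X$, and its odd states are at distance at least $1/2$ from $X$. Hence $\Gamma(X,1/2)\le1/\log_4q$.

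# 6 The sharp worst-case direct threshold

Define

$$\Gamma_q(\delta)=\inf_{\varnothing\ne X\subseteq\Delta_q}\Gamma(X,\delta).$$

Write $\mathrm{Ent}$ for entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}$ for relative entropy between Bernoulli laws, all with natural logarithms. For $0\le\delta<1$, let

$$L(\delta)=\inf_{0<\alpha<1-\delta}\mathrm{kl}(\alpha+\delta\,\|\,\alpha).$$

The optimal form of Pinsker's inequality [19, 20] is

$$\mathrm{TV}(p,z)\ge\delta\quad\Longrightarrow\quad\mathrm{KL}(p\,\|\,z)\ge L(\delta). \tag{15}$$

It follows from data processing applied to the event $\{i:p_i>z_i\}$.

Joint convexity of $\mathrm{kl}$ makes $L$ convex. Also $L(0)=0$ and $L(\delta)\ge2\delta^2$. Hence $L$ is continuous and strictly increasing. For small $\delta$, $L(\delta)=2\delta^2+O(\delta^4)$.

## 6.1 A logarithmic-score selector

**Lemma 6.1** (Bound for every target)**.** *For nonempty $X\subseteq\Delta_q$ and $\delta,\varepsilon\in(0,1)$,*

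$$\frac1{\Gamma(X,\delta)}\le\frac{\ln(q/\varepsilon)}{2L((1-\varepsilon)\delta)}+\frac12+\frac3\delta.$$

*Proof.* If $Y$ is empty, then $\Gamma(X,\delta)=1$ and the bound holds. Otherwise write $\tilde z=(1-\varepsilon)z+\varepsilon u$ and $L'=L((1-\varepsilon)\delta)$. For $z\in\Delta_q$, define $a^z\in[0,\ln(q/\varepsilon)]^q$ by

$$a^z_i=(1-\varepsilon)\ln\frac1{\tilde z_i}+\frac\varepsilon q\sum_k\ln\frac1{\tilde z_k}.$$

Then $p\cdot a^z=\mathrm{Ent}(\tilde p)+\mathrm{KL}(\tilde p\,\|\,\tilde z)$. Take

$$\mathcal N=\{a^x+L'\mathbf 1:\ x\in X\},\qquad\mathcal T=\{a^z:\ z\in Y\}.$$

For $x\in X$ and $z\in Y$, we have $\mathrm{TV}(\tilde x,\tilde z)\ge(1-\varepsilon)\delta$. By (15), the relative entropy between $\tilde x$ and $\tilde z$ is at least $L'$ in both directions. It follows that

$$c_{\mathcal N}(x)=\mathrm{Ent}(\tilde x)+L'\le c_{\mathcal T}(x),\qquad c_{\mathcal N}(z)\ge\mathrm{Ent}(\tilde z)+2L'=c_{\mathcal T}(z)+2L'.$$

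Apply Lemma 5.1 with $g=2L'$ and $H=\ln(q/\varepsilon)+L'$. □

## 6.2 A martingale with separated layers

For the matching bound, we construct a martingale that spends little more than $L(\delta)$ of its entropy at each step. Its typical states at different times are all far apart.

**Lemma 6.2** (Separated layers)**.** *Fix $\delta\in(0,1)$ and $\lambda>L(\delta)$, and put $n=\lfloor(\ln q)/\lambda\rfloor$. For large $q$, there are a martingale $p_0,\dots,p_n$ and finite sets $D_0,\dots,D_n\subseteq\Delta_q$ such that:*

*(i) $\mathrm{TV}(z,z')\ge\delta$ whenever $z\in D_t$, $z'\in D_s$ and $t\ne s$;*

*(ii) $\Pr(p_t\in D_t\text{ for all }t)\to1$ as $q\to\infty$.*

*Proof. Step 1: construction.* By continuity, choose a rational $\alpha>0$ and a number $\delta'>\delta$ with $\alpha+\delta'<1$ and

$$K:=\mathrm{kl}(\alpha+\delta'\,\|\,\alpha)<\lambda.$$

Choose an integer $M$ for which $\alpha M$ is an integer. Let $\pi$ be the distribution on $\mathbb Z_M$ that spreads mass $\alpha+\delta'$ evenly over $\alpha M$ residues, and the rest evenly over the others. Its distance from the uniform law is $\delta'$, and its relative entropy with respect to that law is $K$. Put

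$$\eta=\tfrac13(1-K/\lambda),\qquad\zeta=\tfrac13(\delta'-\delta).$$

None of these choices depends on $q$.

Draw a codebook of independent uniform residues $c_t(i)\in\mathbb Z_M$, for $t\in[n]$ and $i\in[q]$. Independently, draw a uniform index $I\in[q]$ and independent noises $\xi_t\sim\pi$. The signal at time $t$ is $o_t=c_t(I)+\xi_t$.

For a string $o$ of length $t$, define

$$w^o(i)=\prod_{s\le t}M\pi\big(o_s-c_s(i)\big),\qquad W^o=\sum_iw^o(i),\qquad p^o=\frac{w^o}{W^o}.$$

Write $w_t,W_t,p_t$ for these quantities at the realized string $(o_1,\dots,o_t)$. Given the codebook and the first $t$ signals, $p_t$ is the posterior law of $I$. Thus $(p_t)$ is a martingale for each fixed codebook.

*Step 2: the posterior stays diffuse.* The variable $\ln w_t(I)=\sum_{s\le t}\ln(M\pi(\xi_s))$ is a sum of $O(\ln q)$ independent bounded terms. Its mean is $tK\le(1-3\eta)\ln q$. Hoeffding's inequality gives a constant $c>0$ such that

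$$\Pr\big(w_t(I)>q^{1-2\eta}\big)\le q^{-c}\qquad(t\le n).$$

For a fixed codebook, each of the $M^t$ strings $o$ has probability $W^o/(qM^t)$. Hence $\Pr(W_t<q^{1-\eta})\le q^{-\eta}$.

Outside these two events, $p_t(I)\le q^{-\eta}$. Since $p_t$ is the posterior law of $I$,

$$\mathbb E\|p_t\|_2^2=\mathbb E\,p_t(I)\le2q^{-\eta}+q^{-c}. \tag{16}$$

*Step 3: future coordinates remain balanced.* Call a string $o$ of length $t$ *balanced* if

$$\Big|\,p^o\{i:c_s(i)=a\}-\frac1M\Big|\le\frac\zeta M\qquad\text{for all }t<s\le n,\ a\in\mathbb Z_M.$$

For $s>t$, the function $c_s$ is independent of $p_t$. Given $p_t$, the mass $p_t\{i:c_s(i)=a\}$ therefore has mean $1/M$ and variance at most $\|p_t\|_2^2$.

Apply Chebyshev's inequality and (16), and take a union bound over the at most $n^2M$ triples $(t,s,a)$. Some prefix of the signal fails to be balanced with probability at most

$$n^2M^3\zeta^{-2}\big(2q^{-\eta}+q^{-c}\big)=o(1).$$

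Fix a codebook for which the conditional failure probability is no larger than this.

Call a string *good* if all its prefixes, including itself and the empty string, are balanced. Let

$$D_t=\{p^o:\ o\text{ is good and has length }t\}.$$

This proves (ii).

*Step 4: separation.* Let $o$ and $o'$ be good strings of lengths $t<s$. We compare the laws of the coordinate $c_s$ under $p^o$ and $p^{o'}$.

Under $p^o$, this law is within total variation $\zeta$ of uniform.

Let $o''$ be $o'$ without its last symbol. Under $p^{o'}$, the probability of residue $a$ is proportional to

$$p^{o''}\{i:c_s(i)=a\}\;\pi(o'_s-a).$$

Since $o''$ is balanced, that probability is at least $\frac{1-\zeta}{1+\zeta}\,\pi(o'_s-a)$. The law of $c_s$ is thus within $2\zeta$ of $\pi(o'_s-\cdot)$, which is at distance $\delta'$ from uniform.

Applying $c_s$ cannot increase total variation. Therefore $\mathrm{TV}(p^o,p^{o'})\ge\delta'-3\zeta=\delta$, which proves (i). □

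## 6.3 The exact leading constant

**Theorem 6.3** (Sharp cost of direct selection)**.** *For every fixed $\delta\in(0,1)$,*

$$\lim_{q\to\infty}\Gamma_q(\delta)\ln q=2L(\delta).$$

*The limit is unchanged if the infimum defining $\Gamma_q$ is restricted to finite targets.*

*Proof.* Lemma 6.1 gives $\liminf_q\Gamma_q(\delta)\ln q\ge2L((1-\varepsilon)\delta)$ for every $\varepsilon\in(0,1)$. Let $\varepsilon\to0$.

For the other direction, fix $\lambda>L(\delta)$ and apply Lemma 6.2. Let $X$ be the union of the even layers $D_0,D_2,\dots$, which is a finite nonempty set. By (i), all odd layers lie in $Y$. By (ii), with probability $1-o(1)$ the martingale makes at least $n/2$ steps from $X$ to $Y$. Theorem 5.2 gives

$$\Gamma(X,\delta)\le\frac{2+o(1)}n=\frac{2\lambda+o(1)}{\ln q}.$$

Let $\lambda\downarrow L(\delta)$. □

The targets in this proof are finite, so Theorem 4.1 applies to them. Repeating labels raises the enforceable regret at distance $\delta$ from $(2L(\delta)+o(1))/\ln q$ to at least $\delta/3$. The crossing argument does not apply to the labelled game, because equilibria in different blocks have disjoint supports and no martingale can pass from one to another.

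## 6.4 A consequence for martingale variation

Let $V(k,q)$ be the supremum of $\mathbb E\sum_{t\le k}\|p_t-p_{t-1}\|_1$ over martingales in $\Delta_q$. Neyman [15, Section 4.3] asks for its exact asymptotics as both parameters grow. Lemma 6.2 supplies them when $\ln q$ is proportional to $k$.

**Corollary 6.4** (Maximal variation in the proportional regime)**.** *If $k,q\to\infty$ and $(\ln q)/k\to L(\delta)$ for a fixed $\delta\in(0,1)$, then $V(k,q)/k\to2\delta$.*

*Proof.* Take $0<\delta_1<\delta$ and $L(\delta_1)<\lambda<L(\delta)$. For large $q$, the martingale of Lemma 6.2 has at least $k$ steps. With probability $1-o(1)$, each has $\ell_1$ length at least $2\delta_1$. Let $\delta_1\uparrow\delta$.

Conversely, every martingale satisfies

$$\sum_{t\le k}\mathbb E\,\mathrm{KL}(p_t\,\|\,p_{t-1})=\mathbb E\,\mathrm{Ent}(p_0)-\mathbb E\,\mathrm{Ent}(p_k)\le\ln q.$$

Let $\bar\delta$ be its average expected step in total variation. By (15) and Jensen's inequality, $L(\bar\delta)\le(\ln q)/k$. Since $L$ is strictly increasing, $\bar\delta\le\delta+o(1)$. □

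# 7 Limitations and open problems

The results have four main restrictions.

First, they control only the label distribution of the row player. They do not bound the distance of the whole profile from an equilibrium.

Second, the constructions are not efficient, and exponentially many columns are unavoidable even for $X=\{u\}$. This follows from the standard sampling argument [2, 22]. In a game with $n$ columns, sample $\lfloor q/2\rfloor$ rows from an equilibrium and keep the column strategy. Some such sample has regret $O(\sqrt{\ln(2n)/q})$, and every such sample is at distance at least $1/2$ from $u$.

Third, Theorem 5.2 is not an exact formula for an individual target. Its upper bound uses neighborhoods and loses a factor that depends on their width.

Fourth, Theorem 6.3 holds $\delta$ fixed as $q$ grows.

Two questions follow directly from the results.

**Open Problem 7.1** (Maximum regret for all targets)**.** Find the infimum of the constants $\kappa$ such that every nonempty finite union of polytopes $X$ has a labelled game with $E(G)=X$ and $d_X(\bar P)\le\kappa\rho$ at every profile. It lies between $\varphi^2$ and $3$.

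**Open Problem 7.2** (Few copies of each label)**.** Construction 1 uses one copy of $[q]$ for each polytope. How many copies are needed, as a function of $q$ alone, to enforce a dimension-free regret at a fixed distance from every target? Theorem 6.3 shows that one copy is not enough.

# 8 Conclusion

The selector inequality for the uniform distribution extends to every possible equilibrium set once labels may repeat, with optimal dimension-free coefficients $1$ and $2$. For targets containing a point mass, the optimal dimension-free coefficient of maximum regret is $\varphi^2$.

With one row per label, the obstruction is a martingale that leaves the target many times. Each departure raises the column player's expected best-response payoff, which cannot exceed $1$. The logarithmic score and a random code show that, at fixed distance $\delta$, the worst-case threshold is $(2L(\delta)+o(1))/\ln q$.
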